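\documentclass[paper=a4,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Information Risk of Convolved Gaussian Process Regression for Multivariate Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson regression with a convolved Gaussian process (CGP) prior is known to be information consistent if the true function lies in the reproducing kernel Hilbert space (RKHS), a regret term grows sublinearly and the estimated hyper-parameters converge. That result rests on an upper bound, and it leaves the size of the risk open. In this paper we determine the risk. Up to an explicit remainder, it equals an approximation error plus half the difference between a weighted log-determinant and an effective dimension. For infill designs the formula holds for every bounded true function and every estimator of the parameters. For a fixed prior and a true function in its RKHS, it holds for every design and sample size. We obtain the exact leading constant for Mat\'ern and mixed covariance functions, and an infinite-dimensional Clarke--Barron expansion with $o(1)$ error for smooth ones. We also show that consistency needs none of the three conditions above.
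\end{abstract}

\section{Introduction}

Latent Gaussian processes (GPs) are a standard tool for dependent counts. Consider the numbers of dengue fever and malaria cases across a region, the example of Sofro, Shi and Cao \cite{SSC}. They model the log-intensities jointly by a CGP and assess prediction by the information risk $R_n$, the cumulative Kullback--Leibler loss over $n$ observations. Their Theorem~1 derives information consistency from the bound
\begin{equation}\label{old}
R_n\le \tfrac12\|\tau_0\|^2+\tfrac12\,\E\log|I+\delta K|+C .
\end{equation}
Here $\|\tau_0\|$ is the RKHS norm of the true function, $K$ is the prior covariance matrix, and $\delta$ and $C$ are unspecified constants. Three questions remain. First, how large is the risk? Upper bounds cannot tell us, for instance, what is gained by modelling two diseases together. Secondly, what happens outside the RKHS, where the sample paths of the prior typically lie? Thirdly, must the estimated hyper-parameters converge? On a bounded region they need not be consistently estimable \cite{Zhang}.

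Upper bounds have been studied by many authors. Barron \cite{Barron} proved information consistency for a fixed prior whose Kullback--Leibler support contains the truth. Bounds of the form \eqref{old} are due to Seeger, Kakade and Foster \cite{SKF}, and Wang and Shi \cite{WS} extended them to exponential families. Van der Vaart and van Zanten \cite{VZ} obtained rates outside the RKHS for normal responses. Related results on posterior contraction cover lower bounds \cite{Castillo}, Poisson processes \cite{KZ} and empirical Bayes \cite{RS}. These results concern orders of magnitude.

Exact results are fewer. Clarke and Barron \cite{CB} expanded the risk with $o(1)$ error in regular parametric models. The closest work to ours is by Jin, Banerjee and Mont\'ufar \cite{JBM}, who found the first-order risk of GP regression. They assume normal responses, a fixed kernel, power laws for the eigenvalues and for the coefficients of the truth, and bounds on the eigenfunctions. Their starting point is a closed form for the marginal likelihood, which is unavailable for counts. Gaussian approximations of non-Gaussian posteriors have been justified when the (effective) dimension is small compared with $n^{1/3}$ \cite{SP} or $n^{1/2}$ \cite{Kat}. Logarithms of Laplace integrals were recently expanded beyond this range \cite{KK}. Those expansions require local control of derivatives at the mode, and do not by themselves give the risk at a rough truth with estimated parameters.

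In this paper we show that the three-term formula known for normal responses has a counterpart for the log-link Poisson model. It needs no assumption on eigenvalues or eigenfunctions, and it survives arbitrary estimation of the parameters. The main tool is an upper bound on the marginal likelihood, obtained from the Brascamp--Lieb inequality, which matches the usual variational lower bound.

Section 2 describes the model and states the results. Section 3 evaluates the risk in two scenarios, and Section 4 concludes. All proofs are in the Appendix.

\section{Information Risk of the Multivariate CGP Model}

\subsection{Convolved Gaussian Process Priors}

Let $W_0,\dots,W_J$ be independent unit white noises on $\R^p$, and let $g_{a0},g_{a1}\in L^2(\R^p)$ be smoothing kernels. The multivariate CGP is
\[
\tau_a=g_{a0}\star W_0+g_{a1}\star W_a,\qquad a=1,\dots,J .
\]
The case $J=2$ is the prior of \cite{SSC}. We regard it as a single GP $\tau(s)$ indexed by $s=(a,x)$. Its covariance function is
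\[
k(s,s')=(2\pi)^{-p}\!\int e^{\mathrm i\omega^T(x-x')}S_{aa'}(\omega)\,d\omega,\qquad
S_{aa'}=\hat g_{a0}\overline{\hat g_{a'0}}+1_{\{a=a'\}}|\hat g_{a1}|^2 ,
\]
and its RKHS is denoted by $\cH$. Except where $g$ or $S$ is mentioned, we only use that $k$ is bounded and continuous.

For points $s_1,\dots,s_n$ let $K=(k(s_i,s_j))$. Put $\langle h,h'\rangle_K=h^TK^+h'$ on the range of $K$, and $\|h\|_K=\infty$ off the range. If $h$ is the vector of values of a function in $\cH$, then $\|h\|_K$ is at most the norm of that function.

\subsection{The Model}

We list the observations of all components as $z=(z_1,\dots,z_n)$. The model is
\begin{equation}\label{model}
z_i\mid\tau\sim\text{Poisson}\big(e^{m_i+\tau(s_i)}\big)\ \text{ independently},\qquad m_i=U_i^T\beta_{a_i}.
\end{equation}
The Euclidean parameter $\theta\in\Theta$ collects $\beta$ and the hyper-parameters of $k$. Throughout, $k_\theta(s,s)\le\kappa$ for all $s$ and $\theta$. We write $p(z\mid\tau)$ for the likelihood and $p_\theta(z)$ for the marginal likelihood.

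Given the covariates, the data are in truth independent Poisson variables with means $\mu_i>0$ and joint probability function $p_0$. Put
\[
f_i=\log\mu_i-m_i,\qquad \ep=z-\mu,\qquad M=\diag(\mu_i).
\]
If $\log\mu_i=U_i^T\beta^0_{a_i}+\tau_0(s_i)$ and $\beta=\beta^0$, then $f_i=\tau_0(s_i)$. For an estimator $\hat\theta$ define
\[
\ell(\theta)=\log\frac{p_0(z)}{p_\theta(z)},\qquad R_n=\E\,\ell(\hat\theta),
\]
where the expectation includes the covariates if they are random. Since $p_{\hat\theta}$ need not sum to one, $R_n$ may be negative. By \emph{information consistency} we mean $\limsup R_n/n\le0$, which is what \eqref{old} yields.

\subsection{Bounds for the marginal likelihood}

For weights $w_i\ge0$ and $W=\diag(w_i)$, let $\Omega^w=K(I+WK)^{-1}$ and
\[
L(w)=\log|I+WK|,\qquad d(w)=\sum_i w_i\Omega^w_{ii},\qquad \Lambda(w)=\sum_i w_i(\Omega^w_{ii})^2 .
\]
We omit $w$ when $w=\mu$, and write $\sigma_i^2=\Omega_{ii}$. The quantities $L(w)$ and $d(w)$ are the sums of $\log(1+\lambda)$ and $\lambda/(1+\lambda)$ over the eigenvalues of $WK$. Both increase with $w$, while $\Omega^w$ decreases. The number $d$ is the effective dimension.

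If $u=\Omega^we$ for some $e\in\R^n$, then $u=K(e-Wu)$. Hence, for $h$ in the range of $K$,
\begin{equation}\label{rep}
e^Th=\sum_jw_ju_jh_j+\langle u,h\rangle_K .
\end{equation}
Together with $2|\Omega^w_{ij}|\le\Omega^w_{ii}+\Omega^w_{jj}$, this gives
\begin{equation}\label{basic}
\begin{gathered}
\Omega^w_{ii}=\max\Big\{h_i^2:\sum_jw_jh_j^2+\|h\|_K^2\le1\Big\}\le\kappa,\\
\sum_jw_j(\Omega^w_{ij})^2\le\Omega^w_{ii},\qquad \sum_{i,j}w_iw_j|\Omega^w_{ij}|^3\le\Lambda(w).
\end{gathered}
\end{equation}
Let $\phi(t)=e^t-1-t$. Its convex conjugate is $\phi^*(r)=(1+r)\log(1+r)-r$.

\medskip\noindent\textbf{Proposition 1.}
Let $\|h\|_K<\infty$ and $r\in(-1,\infty)^n$. Put $v=h-f$ and $\alpha=\ep-Mr$. For every $z$,
\begin{align}
\ell&\le\sum_i\mu_i\phi(v_i+\tfrac12\sigma_i^2)-\ep^Tv+\tfrac12\|h\|_K^2+\tfrac12L,\label{up}\\
\ell&\ge\alpha^Tf-\tfrac12\alpha^TK\alpha-\sum_i\mu_i\phi^*(r_i)+\tfrac12L\nonumber\\
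&\qquad+\sum_i\mu_i\Big\{\frac{\sigma_i^2}{2}\log(1+r_i)-\frac{\sigma_i^4}{12(1+r_i)}\Big\}.\label{low}
\end{align}

Inequality \eqref{up} is the variational argument of \cite{SKF,WS} with weights $\mu_i$. Inequality \eqref{low} is the new ingredient.

\subsection{Exact risk and consistency}

Define the approximation error $A$ and the quantity $G$ by
\begin{equation}\label{G}
\begin{aligned}
A(\theta)&=\min_h\Big\{\sum_i\mu_i\phi(h_i-f_i)+\tfrac12\|h\|_K^2\Big\},\\
G(\theta)&=A(\theta)+\tfrac12\{L(\theta)-d(\theta)\}.
\end{aligned}
\end{equation}
The sum in $A$ is the Kullback--Leibler divergence from $p_0$ to $p(\cdot\mid h)$. We use the following conditions, with constants $b\ge1$ and $0<\gamma\le1$.
\begin{itemize}
\item[(C1)] $|\log\mu_i|\le b$ and $|m_i|\le b$ for all $i$ and $\theta$.
\item[(C2)] $\Theta$ lies in a ball of radius $b$ and dimension at most $b$. Between $\theta$ and $\theta'$, each $m_i$ and each $K_{ij}$ changes by at most $n^b|\theta-\theta'|^\gamma$.
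\item[(C3)] For all $i$ and $\theta$, at least $n^\gamma$ indices $j$ satisfy $\Var_\theta\{\tau(s_i)-\tau(s_j)\}\le n^{-\gamma}$.
\end{itemize}
For random covariates, (C3) may fail with probability at most $bn^{-4}$.

\medskip\noindent\textbf{Theorem 1.}
Assume (C1)--(C3) and $n\ge2$. Let $\hat\theta$ be any estimator with values in $\Theta$, and put $N_n=\E\{A(\hat\theta)+d(\hat\theta)\}+\log n$. Then
\begin{equation}\label{main}
|R_n-\E G(\hat\theta)|\le\E|\ell(\hat\theta)-G(\hat\theta)|\le C\Big\{n^{-\gamma/5}N_n+\sqrt{N_n\log n}\Big\},
\end{equation}
where $C$ depends only on $b,\gamma,\kappa$. In particular:
\begin{itemize}
\item[(i)] $R_n/\E G(\hat\theta)\to1$ if $\E d(\hat\theta)=O(\E G(\hat\theta))$ and $\E G(\hat\theta)/\log n\to\infty$;
\item[(ii)] $R_n=\E A(\hat\theta)+o(n)$, so information consistency holds if and only if $\E A(\hat\theta)=o(n)$.
\end{itemize}

\noindent\textbf{Remark 1.}
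Condition (C3) is a weak infill condition, since $\gamma$ may be arbitrarily small. The effective dimension may grow like any power $n^\rho$ with $\rho<1$. The true function need not be continuous, and the mean model may be wrong. The estimator need not converge. It may, for example, maximise the Laplace approximation over $\Theta$, as in \cite{SSC}.

\medskip
For a fixed prior and a truth in its RKHS, conditions (C1)--(C3) can all be dropped.

\medskip\noindent\textbf{Theorem 2.}
Fix $\theta$, any $n$, any covariates and any means $\mu_i>0$. If $\|f\|_K\le b$, then
\[
\big|\E\ell-A-\tfrac12(L-d)\big|\le C(\Lambda+\sqrt\Lambda),
\]
where $C$ depends only on $b$ and $\kappa$. The same holds with $A$ replaced by $A_0=\frac12f^T(K+M^{-1})^{-1}f$.

\medskip\noindent\textbf{Remark 2.}
Thus \eqref{old} loses by replacing the weights $\mu_i$ with one constant and by omitting $-d/2$. Since $\Lambda\le d\max_i\sigma_i^2$, the remainder is $o(d)$ when $d\ge1$ and the $\sigma_i$ are uniformly small. The order $\Lambda$ cannot be improved. Indeed, take $K=\kappa I$, $f=0$ and a common mean $\mu\to0$. The terms $z_i=0,1$ give $\E\ell-G=n\{\mu\phi(\kappa/2)+O(\mu^2)\}$, while $\Lambda=n\{\mu\kappa^2+O(\mu^2)\}$.

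\medskip
For consistency alone, we can also allow unbounded true functions and arbitrary covariate distributions.

\medskip\noindent\textbf{Theorem 3.}
Let the $x_i$ be independent, with a common law within each component. Suppose that $\log\mu_i=U_i^T\beta^0_{a_i}+\tau_0(s_i)$ with $\E\{|\tau_0(s_i)|e^{\tau_0(s_i)}\}<\infty$. Suppose also that $|U_i|,|m_i|\le b$ and that $k_\theta(s,s')$ is continuous in $\theta$. Let $\Theta_0\subset\Theta$ be a compact set, each point of which has $\beta=\beta^0$ and satisfies
\[
\tau_0\in\cH_\theta\qquad\text{or}\qquad \hat g_{a1}\ne0\text{ almost everywhere for every }a .
\]
If $\mathrm{dist}(\hat\theta,\Theta_0)\to0$ in probability, then $\E\max\{\ell(\hat\theta),0\}=o(n)$.

\medskip\noindent\textbf{Remark 3.}
A one-point set $\Theta_0$ with $\tau_0\in\cH_\theta$ gives Theorem 1 of \cite{SSC} without its regret condition. (Their proof also uses boundedness of $m_i$.) The second alternative holds for squared exponential and Mat\'ern kernels, whatever $\tau_0$ is. For a fixed $\theta$, the statement is in the spirit of \cite{Barron}.

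\section{Analytical Results}

We now evaluate the formula for random covariates on $\mathcal X=[0,1]^p$. The pairs $(U_i,x_i)$ are independent, and identically distributed within each component. In component $a$, the point $x_i$ has a density $q_a$ bounded away from zero and infinity, and the share $n_a/n$ of observations has a positive limit. The mean $\mu_i$ is a fixed function of $(U_i,s_i)$. We assume (C1) and (C2) for a fixed compact $\Theta$, and that for some $\nu>0$
\begin{equation}\label{spec}
\|S_\theta(\omega)\|\le b(1+|\omega|)^{-2\nu-p}.
\end{equation}
Condition (C3) then holds automatically (Lemma 2). Put
\[
\rho=\frac p{2\nu+p},\qquad Q(x)=\lim_{n\to\infty}\diag_a\Big\{\frac{n_a}n\,q_a(x)\,\E\big(\mu_i\mid s_i=(a,x)\big)\Big\}.
\]

\subsection{Scenario 1: Mat\'ern and mixed covariance functions}

Suppose that
\begin{equation}\label{tail}
\sup_\theta\big\||\omega|^{2\nu+p}S_\theta(\omega)-S_\theta^\infty(\omega/|\omega|)\big\|\to0\quad\text{as }|\omega|\to\infty,
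\end{equation}
with $S^\infty$ jointly continuous. This covers Mat\'ern smoothing kernels, whose transforms are multiples of $(1+\omega^TB\omega)^{-(2\nu+p)/4}$ with $B$ positive definite. They may be mixed with smoother Mat\'ern or squared exponential kernels, which contribute nothing to $S^\infty$.

\medskip\noindent\textbf{Corollary 1.}
Under \eqref{tail}, for every $\nu>0$ and every estimator,
\[
R_n=\{1+o(1)\}\,\E A(\hat\theta)+n^\rho\{\E c(\hat\theta)+o(1)\},
\]
where
\[
c(\theta)=\frac{(1-\rho)\pi}{2p(2\pi)^p\sin\pi\rho}\int_{\mathcal X}\int_{|\omega|=1}\tr\Big[\big\{Q(x)^{1/2}S^\infty_\theta(\omega)Q(x)^{1/2}\big\}^\rho\Big]d\omega\,dx .
\]

If $\|f\|_K$ is bounded, as in \cite{SSC}, then $A=O(1)$. The corollary then replaces their bound $O(n^\rho\log^{1-\rho}n)$ by the exact leading term.

It also measures the gain from joint modelling. Suppose that $J=2$, and that the matrix in braces has equal diagonal entries and constant correlation $c_{12}$. Compared with independent priors having the same marginals, $c(\theta)$ is multiplied by
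\[
\tfrac12\{(1+|c_{12}|)^\rho+(1-|c_{12}|)^\rho\}\le1 .
\]
If the shared processes are smoother than the individual ones, then $c_{12}=0$ and $c(\theta)$ is not reduced.

\subsection{Scenario 2: smooth covariance functions}

Let $\cH$ now be the RKHS over $\mathcal X$, and let $k_i=k(\cdot,s_i)$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the operator $T=\E\sum_i\mu_i\,k_i\otimes k_i$ on $\cH$. This is the Fisher information of the whole sample.

\medskip\noindent\textbf{Corollary 2.}
Let \eqref{spec} hold with $\nu>p/2$. Fix $\theta$, and let $f_i=\tau_0(s_i)$ with $\tau_0\in\cH$. Then
\[
R_n=\frac12\|\tau_0\|_{\cH}^2+\frac12\sum_j\Big\{\log(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big\}+o(1).
\]

This applies to every squared exponential CGP. The error tends to zero even when $R_n$ grows like a power of $n$. In finite dimensions, the right-hand side is the formula of \cite{CB} for a standard normal prior.

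\section{Conclusions}

The information risk of the Poisson CGP model is $A+(L-d)/2$, up to an explicit remainder. The formula gives exact constants and a necessary and sufficient condition for consistency.

Its two versions have different scopes. Theorem 1 allows any estimator and any bounded truth, but needs an infill design. Theorem 2 allows any design, but needs a fixed prior and a truth in its RKHS. We have not proved a single formula that covers both, nor one for other link functions.

\newpage
\section*{Appendix: Proofs of the risk formulas}

The positive constants $C$ and $c$ may change from line to line.

\begin{proof}[Proof of Proposition 1]
The divergence from $N(h,\Omega^w)$ to $N(0,K)$ is $\frac12\{\|h\|_K^2+L(w)-d(w)\}$. Jensen's inequality under $N(h,\Omega^w)$ therefore gives, for any weights $w$,
\begin{equation}\label{var}
\log\frac{p(z\mid h)}{p_\theta(z)}\le\tfrac12\|h\|_K^2+\tfrac12L(w)+\sum_i\Big\{e^{m_i+h_i}\big(e^{\Omega^w_{ii}/2}-1\big)-\tfrac12w_i\Omega^w_{ii}\Big\}.
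\end{equation}
Take $w=\mu$ and add $\log\{p_0(z)/p(z\mid h)\}=\sum\mu_i\phi(v_i)-\ep^Tv$. This proves \eqref{up}.

For \eqref{low} we use Ball's form \cite{Ball} of the Brascamp--Lieb inequality \cite{BL}, in the way he used it for sections of cubes. If unit vectors $u_l$ and numbers $c_l>0$ satisfy $\sum c_lu_lu_l^T=I$, then for integrable $F_l\ge0$,
\[
\int\prod_lF_l(u_l^T\xi)^{c_l}\,d\xi\le\prod_l\Big(\int F_l\Big)^{c_l}.
\]
Let $H=\sum w_lb_lb_l^T$ be positive definite, with $w_l>0$ and $b_l\ne0$, and put $e_l^2=b_l^TH^{-1}b_l$. Change variables by $H^{1/2}$, and take $u_l=H^{-1/2}b_l/e_l$ and $c_l=w_le_l^2$. Since $\sum c_l=n$, we obtain
\begin{equation}\label{bl}
\int\frac{e^{-\sum_lw_lV_l(b_l^T\xi)}}{(2\pi)^{n/2}}\,d\xi\le|H|^{-1/2}\prod_l\Big\{\int\frac{e^{-V_l(t)/e_l^2}}{\sqrt{2\pi e_l^2}}\,dt\Big\}^{w_le_l^2}.
\end{equation}

Write $K=\Phi\Phi^T$, where $\Phi$ is square with rows $\Phi_i^T$. Put $t_i=\Phi_i^T\xi-f_i$. Since $\ep=\alpha+Mr$, completing the square gives
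\[
e^{-\ell}=\frac{e^{-\alpha^Tf+\alpha^TK\alpha/2}}{(2\pi)^{n/2}}\int\exp\Big[-\tfrac12|\xi-\Phi^T\alpha|^2-\sum_i\mu_i\{\phi(t_i)-r_it_i\}\Big]d\xi .
\]
Apply \eqref{bl} to the $n$ coordinate vectors, with weight one, and to the vectors $\Phi_i$, with weights $\mu_i$. Then $H=I+\Phi^TM\Phi$, $\log|H|=L$ and $\Phi_i^TH^{-1}\Phi_i=\sigma_i^2$. Each coordinate factor equals one.

For an observation, put $y=(1+r)/\sigma^2$. Stirling's bound $\Gamma(y)\le\sqrt{2\pi/y}\,(y/e)^ye^{1/(12y)}$ holds for all $y>0$, and gives
\[
\int e^{\{rt-\phi(t)\}/\sigma^2}dt=e^{1/\sigma^2}\sigma^{2y}\Gamma(y)\le\sqrt{\frac{2\pi\sigma^2}{1+r}}\exp\Big\{\frac{\phi^*(r)}{\sigma^2}+\frac{\sigma^2}{12(1+r)}\Big\}.
\]
Substitution in \eqref{bl} yields \eqref{low}. An index with $\Phi_i=0$ contributes a constant factor of at most $e^{\mu_i\phi^*(r_i)}$, in agreement with \eqref{low}.
\end{proof}

As in work on the Poisson channel \cite{AW}, we let the counts accumulate in time. Let $\ep_j(t)$, $0\le t\le1$, be independent compensated Poisson processes with rates $\mu_j$ and $\ep(1)=\ep$. Suppose that $\psi_j$ are predictable, with $|\psi_j|\le B_1$ and $\sum\mu_j\psi_j^2\le B_2$. Bernstein's inequality states that
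\begin{equation}\label{bern}
\Pr\Big\{\sup_{t\le1}\Big|\sum_j\int_0^t\psi_j\,d\ep_j\Big|>\sqrt{2B_2y}+B_1y\Big\}\le2e^{-y}.
\end{equation}
It follows from the maximal inequality for the martingale $\exp\sum_j\int_0^t\{\lambda\psi_j\,d\ep_j-\mu_j\phi(\lambda\psi_j)\,dt'\}$.

\medskip\noindent\textbf{Lemma 1.}
Fix $\theta$ and covariates satisfying (C1) and (C3). Fix $C_0>0$, and put $y=C_0\log n$, $\delta=n^{-\gamma/5}$ and $N=A+d+y$. For $n\ge n_0(b,\gamma,C_0)$, with probability at least $1-(2n+6)e^{-y}$,
\[
|\ell-G|\le C(\delta N+\sqrt{Ny}).
\]

\begin{proof}
\emph{Step 1: the minimiser in $A$.} Denote it by $h^*=f+v^*$, and put $r_i^*=e^{v_i^*}-1$ and $\alpha^*=-Mr^*$. The first-order condition is $h^*=K\alpha^*$. Consider the concave function
\begin{equation}\label{dual}
D(r)=-r^TMf-\tfrac12r^TMKMr-\sum\mu_i\phi^*(r_i).
\end{equation}
Fenchel's inequality gives $D(r)\le A$, with equality at $r^*$. Put $\tilde r=(1-\delta)r^*$ and $\tilde v_i=\log(1+\tilde r_i)$. Since $D(0)=0$, we have $D(\tilde r)\ge(1-\delta)A$. Also $1+\tilde r_i\ge\delta$ and $|v_i^*-\tilde v_i|\le|v_i^*|$.

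Each of the at least $\delta^{-5}$ neighbours $j$ of $i$ in (C3) satisfies $|h_i-h_j|\le\delta^{5/2}\|h\|_K$. If $\sum\mu_jh_j^2\le1$, one of them has $h_j^2\le e^b\delta^5$. So \eqref{basic} gives $\sigma_i^2\le C\delta^5$, which is at most $\delta^4$ for large $n$.

Similarly, some neighbour has $|v_j^*|-1\le\phi(v_j^*)\le e^b\delta^5A$. Since $|f_j|\le2b$ and $\|h^*\|_K^2\le2A$,
\[
\bar v:=1+\max_i|v_i^*|\le C(1+\delta^5A).
\]
From this and $t^2\le2(1+|t|)\phi(t)$ we get
\begin{equation}\label{vbar}
\sum\mu_iv_i^{*2}\le2\bar vA,\qquad \sqrt{y\bar vA}+y\bar v\le C(\delta N+\sqrt{Ny}).
\end{equation}

\emph{Step 2: the random terms.} Put $u(t)=\Omega\ep(t)$ and $u=u(1)$. We apply \eqref{bern} $n+3$ times. The choices $\psi_j=\Omega_{ij}$ give, by \eqref{basic},
\[
\max_i\sup_t|u_i(t)|\le C(\delta^{5/2}\sqrt y+\delta^5y)\le\delta^2 .
\]
Next, $X(t)=\ep(t)^T\Omega\ep(t)=\sum\mu_iu_i(t)^2+\|u(t)\|_K^2$ satisfies
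\[
X(t)-td=\sum_j\int_0^t\{2u_j(t'-)+\sigma_j^2\}\,d\ep_j(t').
\]
Set the integrands to zero unless $\max_j|u_j(t'-)|\le1$ and $X(t'-)\le25(d+y)$. Then \eqref{bern} applies with $B_1=3$ and $B_2=202(d+y)$, and bounds the modified integral by $24\sqrt{y(d+y)}$.

The two integrals agree up to and including the first time at which $X$ passes $25(d+y)$. Since $d+24\sqrt{y(d+y)}<25(d+y)$, there is no such time. Hence
\begin{equation}\label{quad}
|\ep^Tu-d|\le24\sqrt{Ny},\qquad\sum\mu_i(u_i^2+\sigma_i^2)+\|u\|_K^2\le CN .
\end{equation}

Finally take $\psi=v^*$ and $\psi=\Omega M(v^*-\tilde v)$. For the latter, \eqref{rep} and \eqref{vbar} give $\sum\mu_j\psi_j^2+\|\psi\|_K^2\le2\bar vA$, and so $|\psi_j|\le\sigma_j\sqrt{2\bar vA}$. Therefore
\begin{equation}\label{lin}
|\ep^Tv^*|+|u^TM(v^*-\tilde v)|\le C(\delta N+\sqrt{Ny}).
\end{equation}

\emph{Step 3: upper bound.} Take $h=h^*+u$ in \eqref{up}. We use three identities:
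\begin{gather*}
\phi(v_i^*+t)=\phi(v_i^*)+r_i^*t+(1+r_i^*)\phi(t),\\
\langle h^*,u\rangle_K=-\sum\mu_ir_i^*u_i,\qquad \|u\|_K^2=\ep^Tu-\sum\mu_iu_i^2 .
\end{gather*}
They give $\ell\le A+\frac12(L-\ep^Tu)-\ep^Tv^*+\sum\mu_ie_i$, where
\[
e_i=\tfrac12r_i^*\sigma_i^2+(1+r_i^*)\phi(u_i+\tfrac12\sigma_i^2)-\tfrac12u_i^2\le C\max(\delta,r_i^*)(u_i^2+\sigma_i^2).
\]
If $r_i^*>\delta$, then $\phi(v_i^*)=r_i^*-\log(1+r_i^*)\ge\delta r_i^*/4$, while $u_i^2+\sigma_i^2\le2\delta^4$. So in all cases
\begin{equation}\label{ei}
e_i\le C\delta\{u_i^2+\sigma_i^2+\phi(v_i^*)\}.
\end{equation}
Thus $\sum\mu_ie_i\le C\delta N$. With \eqref{quad} and \eqref{lin}, this proves the upper bound.

\emph{Step 4: lower bound.} Take $r=\tilde r+u$ in \eqref{low}, so that $1+r_i\ge\delta/2$. Then $\alpha=(1-\delta)\alpha^*+(\ep-Mu)$. Moreover $K(\ep-Mu)=u$, and hence $u^T\alpha^*=(\ep-Mu)^Th^*$. Taylor's theorem gives
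\[
\phi^*(r_i)\le\phi^*(\tilde r_i)+u_i\tilde v_i+\frac{u_i^2}{2(1+\tilde r_i-\delta^2)}.
\]
Expanding \eqref{low}, we find
\[
\ell\ge D(\tilde r)+\tfrac12(L-\ep^Tu)-\ep^Tv^*+u^TM(v^*-\tilde v)+\delta\langle h^*,u\rangle_K-\sum\mu_ie_i,
\]
where now
\[
e_i=\frac{u_i^2}2\Big(\frac1{1+\tilde r_i-\delta^2}-1\Big)-\frac{\sigma_i^2}2\log(1+r_i)+\frac{\sigma_i^4}{12(1+r_i)} .
\]
If $r_i^*\ge-\delta$, then $e_i\le C\delta(u_i^2+\sigma_i^2)$. Otherwise $e_i\le C\delta^3$ and $\phi(v_i^*)\ge\delta^2/2$. So \eqref{ei} holds again. Since $|\langle h^*,u\rangle_K|\le CN$ and $D(\tilde r)\ge A-\delta N$, the lower bound follows from \eqref{quad} and \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $Z=\sum z_i$. Then $\E(n+Z)^4\le Cn^4$. By Jensen's inequality,
\begin{equation}\label{crude}
0\le-\log p_\theta(z)\le\sum_i(\log z_i!+bz_i+e^{b+\kappa/2})\le C(n+Z)^2 .
\end{equation}
The same bound holds for $p_0$, and $A,L,d\le Cn$. Hence $\sup_\theta|\ell-G|\le C(n+Z)^2$. We may therefore assume that $n$ is large. By the Cauchy--Schwarz inequality, any event of probability $O(n^{-4})$ contributes only $O(1)$.

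By (C2), there is a net of at most $n^C$ points of $\Theta$ with the following property. Moving any $\theta$ to its nearest net point changes each $m_i$ and $K_{ij}$ by at most $n^{-4}$. We show that this move has a bounded effect.

The eigenvalues of $M^{1/2}KM^{1/2}$ change by $O(n^{-3})$, so $L$ and $d$ change by $O(1)$. So does $A=\max_rD(r)$, because the maximisers satisfy $\sum\mu_i|r_i^*|\le C(n+A)\le Cn$.

For $\ell$, interpolate $(m,K)$ linearly in $t\in[0,1]$, and let $p_t$ be the marginal likelihood. Put $\lambda_i=e^{m_i+\tau(s_i)}$. Gaussian integration by parts shows that $\frac d{dt}\log p_t(z)$ is the posterior mean of
\[
\sum_i\dot m_i(z_i-\lambda_i)+\frac12\sum_{i,j}\dot K_{ij}\big\{(z_i-\lambda_i)(z_j-\lambda_j)-1_{\{i=j\}}\lambda_i\big\}.
\]
Multiplying the likelihood by $e^{\sum\lambda_i/2}$ gives $2^Z$ times the likelihood with means $\lambda_i/2$. So the posterior mean of $e^{\sum\lambda_i/2}$ is at most $2^Z/p_t(z)$. The bound \eqref{crude} applies to $p_t$, so the posterior mean of $(\sum\lambda_i)^2$ is at most $C(n+Z)^4$. Thus $\ell$ changes by at most $Cn^{-4}(n+Z)^4$, which has bounded expectation.

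Choose $C_0$ so that Lemma 1 holds at all net points with probability $1-O(n^{-4})$. Apply it at the net point nearest to $\hat\theta$. Taking expectations and using concavity of the square root gives \eqref{main}.

Part (i) follows because $A\le G$. For (ii), (C3) gives $d\le Cn^{1-\gamma}$. Also $L\le Cd\log n$, because $\log(1+\lambda)\le\{1+\log(1+\lambda)\}\lambda/(1+\lambda)$. Finally, the right-hand side of \eqref{main} is $o(n)$, because $N_n\le Cn$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Put $\varpi=\Lambda+\sqrt\Lambda$. For $\ep\in\R^n$ and $v$ in the range of $K$, let
\[
F(v)=\sum\mu_i\phi(v_i)-\ep^Tv+\tfrac12\|f+v\|_K^2 .
\]
Let $\hat v$ be its minimiser, and put $\hat w_i=\mu_ie^{\hat v_i}$. The first-order condition gives
\begin{equation}\label{breg}
F(\hat v+h)=F(\hat v)+\sum\hat w_i\phi(h_i)+\tfrac12\|h\|_K^2 .
\end{equation}
Let $F_0$ be $F$ with $\phi(t)$ replaced by $t^2/2$. Its minimiser is $u=\Omega\ep+u^0$, where $u^0=-\Omega K^+f$. Its minimum is $A_0-\ep^Tu^0-\frac12\ep^T\Omega\ep$. By \eqref{rep}, $\sum\mu_i(u_i^0)^2+\|u^0\|_K^2\le b^2$, so
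\begin{equation}\label{u0}
|u_i^0|\le b\sigma_i,\qquad\sum\mu_i\sigma_i^2|u_i^0|\le b\sqrt\Lambda .
\end{equation}
The main task is to bound the expectation of the gap $\Delta=F(u)-F(\hat v)\ge0$.

\emph{Step 1: moments and the upper bound.} Take $\ep=\ep(t)$. The cumulant generating function of $u_i-u_i^0$ is $t\sum_j\mu_j\phi(\lambda\Omega_{ij})$, and $|\Omega_{ij}|\le\sqrt\kappa\sigma_i$. By \eqref{basic} and \eqref{u0}, each exponential moment of $u_i/\sigma_i$ is bounded by a constant. (If $\sigma_i=0$, then $u_i=0$.) In particular $\E u_i^4e^{|u_i|}\le C\sigma_i^4$.

The third cumulant of $u_i$ is $t\sum_j\mu_j\Omega_{ij}^3$, so \eqref{basic} and \eqref{u0} also give $\sum\mu_i|\E u_i^3|\le C\varpi$. Expanding $\phi$ to third order, we obtain
\begin{equation}\label{EF}
\E F(u)=A_0-td/2+O(\varpi),\qquad0\le t\le1 .
\end{equation}
Furthermore,
\begin{align*}
\E\{\phi(u_i+\tfrac12\sigma_i^2)-\phi(u_i)\}&=(\E e^{u_i}-1)(e^{\sigma_i^2/2}-1)+\phi(\tfrac12\sigma_i^2)\\
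&\le C(\sigma_i^2|u_i^0|+\sigma_i^4).
\end{align*}
So \eqref{up} with $h=f+u$ gives $\E\ell\le A_0+\frac12(L-d)+C\varpi$.

At $\ep=0$ we have $A=F(\hat v)$, and \eqref{EF} gives $A\le A_0+C\varpi$. Also $F(\hat v)\le F(0)\le b^2/2$. Hence $\|\hat v\|_K\le2b$, $|\hat v_i|\le2b\sqrt\kappa$ and $\sum\mu_i\hat v_i^2\le C$. By \eqref{basic}, $|\hat v_i|\le C\sigma_i$. Since $\phi(t)\ge t^2/2+t^3/6$, it follows that $A\ge A_0-C\sum\mu_i\sigma_i^2|\hat v_i|\ge A_0-C\sqrt\Lambda$. Thus $|A-A_0|\le C\varpi$.

\emph{Step 2: the fitted weights.} This step holds for every $\ep$. Put
\[
Y=\Delta+\sum\mu_iu_i^4+\Lambda,\qquad B=\{i:|u_i|>1\text{ or }|\hat v_i-u_i|>1\}.
\]
If $|u_i|\le1$, then $e^{\hat v_i}\phi(u_i-\hat v_i)\ge c\min\{(\hat v_i-u_i)^2,1\}$. So \eqref{breg} gives
\[
\sum_{i\in B}\mu_i+\sum_{i\notin B}\mu_i(\hat v_i-u_i)^2\le CY .
\]
Let $r_i=e^{\hat v_i}-1$ off $B$ and $r_i=0$ on $B$. Off $B$ we have $r_i^2+|r_i-u_i|\le C(|\hat v_i-u_i|+u_i^2)$. On $B$ we have $\sigma_i^2|u_i|\le\kappa(1+u_i^4)$. Therefore
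\begin{equation}\label{rY}
\sum\mu_i\sigma_i^2(r_i^2+|r_i-u_i|)\le CY .
\end{equation}

For $0\le\lambda\le1$ let $w^\lambda_i=\mu_i(1+\lambda r_i)$, $P_\lambda=M^{1/2}\Omega^{w^\lambda}M^{1/2}$ and $R=\diag(r_i)$. Since $e^{-2}\le1+\lambda r_i\le e^2$, we have $P_\lambda\le e^2P_0\le e^2I$. Also
\[
\frac d{d\lambda}L(w^\lambda)=\tr(RP_\lambda),\qquad\frac d{d\lambda}P_\lambda=-P_\lambda RP_\lambda .
\]
So the second derivatives of $L(w^\lambda)$ and $\tr P_\lambda$ are at most $C\,\tr(RP_0R)=C\sum\mu_i\sigma_i^2r_i^2$ in absolute value. Note that $0\le(P_0^2)_{ii}\le\mu_i\sigma_i^2$. Taylor's theorem and \eqref{rY} give
\[
L(w^1)\ge L+\sum\mu_i\sigma_i^2u_i-CY,\qquad \tr P_1\le d-\sum(P_0^2)_{ii}u_i+CY .
\]

Now let $w_i=\hat w_i$ off $B$ and $w_i=0$ on $B$. Then $L(w)\ge L(w^1)-\kappa\sum_B\mu_i$. Since $d(w)\le d(w^1)$,
\[
\sum_{i\notin B}w_i(\Omega^w_{ii}-\Omega^{w^1}_{ii})\le\kappa\sum_{i\in B}\mu_i,
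\]
and every term on the left is nonnegative. Using also $\Lambda(w^1)\le e^6\Lambda$, we conclude that
\begin{equation}\label{pert}
\begin{gathered}
L(w)\ge L+\sum\mu_i\sigma_i^2u_i-CY,\qquad\Lambda(w)\le CY,\\
\sum_{i\notin B}\mu_i\Omega^w_{ii}\le d-\sum(P_0^2)_{ii}u_i+CY .
\end{gathered}
\end{equation}

\emph{Step 3: the effect of one more count.} The function $\Psi(\ep)=-F(\hat v)$ is convex, with Lipschitz gradient $\hat v$. Let $1_i$ be the $i$th unit vector. By \eqref{breg},
\[
\eta_i:=\Psi(\ep+1_i)-\Psi(\ep)-\hat v_i=\max_h\Big\{h_i-\sum_j\hat w_j\phi(h_j)-\tfrac12\|h\|_K^2\Big\}.
\]
Thus $0\le\eta_i\le\kappa/2$. The maximiser has $\|h\|_K\le2\sqrt\kappa$, and so $|h_j|\le2\kappa$ for all $j$.

Replace $\hat w$ by the smaller weights $w$, and expand $h_i$ by \eqref{rep} with $e=1_i$. For every real $y$,
\[
\max_{|t|\le2\kappa}\{yt-\phi(t)\}\le\tfrac12y^2+C|y|^3,
\]
because the left side is at most $\phi^*(y)$ for $|y|\le\frac12$, and is always at most $2\kappa|y|$. Hence $\eta_i\le\frac12\Omega^w_{ii}+C\sum_jw_j|\Omega^w_{ij}|^3$. We use this bound off $B$, where $\mu_i\le e^2w_i$, and the bound $\kappa/2$ on $B$. By \eqref{basic} and \eqref{pert},
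\begin{equation}\label{eta}
\sum\mu_i\eta_i\le\tfrac12d-\tfrac12\sum(P_0^2)_{ii}u_i+CY .
\end{equation}

Evaluate everything at $\ep(t)$. Dynkin's formula gives
\[
\E\Psi(\ep(t))=-A+\int_0^t\E\sum\mu_i\eta_i(t')\,dt' .
\]
Add \eqref{EF}, and use \eqref{eta}, \eqref{u0}, $\E u=u^0$ and $\E Y\le\E\Delta+C\Lambda$. The terms in $d$ cancel, leaving
\[
\E\Delta(t)\le C\varpi+C\int_0^t\E\Delta(t')\,dt' .
\]
The function $\E\Delta(t)$ is bounded on $[0,1]$, because $\Psi$ grows at most quadratically. Gronwall's inequality gives $\E Y\le C\varpi$ at $t=1$.

\emph{Step 4: lower bound.} By \eqref{breg},
\[
\ell=F(\hat v)-\log\int e^{-\sum\hat w_i\phi(h_i)}\,N(0,K)(dh).
\]
Replace $\hat w$ by $w$. The proof of \eqref{low}, with weights $w$ and $f=\ep=r=0$, bounds the logarithm by $-\frac12L(w)+\frac1{12}\Lambda(w)$. By \eqref{pert},
\[
\ell\ge F(u)+\tfrac12L+\tfrac12\sum\mu_i\sigma_i^2u_i-CY .
\]
Taking expectations gives $\E\ell\ge A_0+\frac12(L-d)-C\varpi$.
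\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $\Pi$ be the sum of the $J$ laws of $s_i$. Fix $\theta_0\in\Theta_0$ and $\epsilon>0$. We first find $h\in\cH_{\theta_0}$ with
\begin{equation}\label{apx}
\int e^{\tau_0}\phi(h-\tau_0)\,d\Pi<\epsilon .
\end{equation}
If $\tau_0\in\cH_{\theta_0}$, take $h=\tau_0$. Otherwise, truncations of $\tau_0$ make the integral arbitrarily small. The integral is continuous under bounded $\Pi$-almost everywhere convergence of $h$. So some continuous, compactly supported function satisfies \eqref{apx}.

The RKHS contains all functions with components in $g_{a1}\star L^2$. This space is uniformly dense in $C_0(\R^p)$. Indeed, a finite signed measure that annihilates it has a Fourier transform vanishing almost everywhere, and is therefore zero. This proves \eqref{apx}.

By density we may take $h=h_{\theta_0}$, where $h_\theta=\sum_jc_jk_\theta(\cdot,s_j')$ is a finite sum. Its supremum norm and its $\cH_\theta$-norm are bounded in $\theta$. Use \eqref{var} with the constant weight $w=\exp(b+\kappa/2+\sup_{\theta,s}|h_\theta(s)|)$. The last sum there is nonpositive, so
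\begin{align*}
\ell(\theta)\le{}&Z_0+\sum_i(z_i+w)\big\{b|\beta-\beta^0|+|h_\theta(s_i)-h_{\theta_0}(s_i)|\big\}\\
&+\tfrac12\log|I+wK_\theta|+C_\epsilon .
\end{align*}
Here $Z_0=\log\{p_0(z)/p(z\mid h_{\theta_0})\}$, computed at $\beta^0$. Since $\E e^{-Z_0}=1$, \eqref{apx} gives $\E\max(Z_0,0)\le e^bn\epsilon+1$.

Since $k_{\theta_0}$ is bounded and continuous, there is a measurable map $\iota$ with finitely many values, say $l$, such that $V_\theta(s)=\Var_\theta\{\tau(s)-\tau(\iota s)\}$ satisfies $w\int V_{\theta_0}d\Pi<\epsilon$. The matrix $K_\theta$ is at most twice the sum of the covariance matrices of $\tau(\iota s_i)$ and $\tau(s_i)-\tau(\iota s_i)$. The first of these has rank at most $l$. Hence
\[
\log|I+wK_\theta|\le l\log(1+2w\kappa n)+2w\sum_iV_\theta(s_i).
\]
By dominated convergence, $\theta_0$ has a neighbourhood $O$ with
\[
\E\sup_{\theta\in O}\max\{\ell(\theta),0\}\le(e^b+2)\epsilon n+o(n).
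\]
Cover $\Theta_0$ by finitely many such neighbourhoods.

To combine them, note that the upper bound on each neighbourhood is $o(n)$ plus a sum over $i$. Its terms are dominated in absolute value by $C_\epsilon(1+z_i)(1+|\tau_0(s_i)|1_{\{z_i>0\}})+\mu_i$. These variables are uniformly integrable, since $\mu_i\le e^{b+\tau_0(s_i)}$. The terms are independent given the covariates. By truncation, the sum therefore differs from its conditional mean by $o(n)$ in $L^1$.

Bounding $e^{U_i^T\beta^0_{a_i}}$ by $e^b$, the conditional mean is at most a sum of fixed nonnegative integrable functions of the $s_i$. This sum has expectation at most $(e^b+2)\epsilon n$. By the law of large numbers, it differs from its expectation by $o(n)$ in $L^1$. So the supremum of $\ell$ over the finite cover is at most $(e^b+2)\epsilon n$, plus a term that is $o(n)$ in $L^1$.

The probability that $\hat\theta$ lies outside the cover tends to zero. For every $\theta$, Jensen's inequality gives $\ell(\theta)\le C\sum_i\{1+z_i(1+|\tau_0(s_i)|)\}$. By uniform integrability, this event contributes $o(n)$. Since $\epsilon$ is arbitrary, the theorem follows.
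\end{proof}

For the corollaries, put $L_T=\log\det(I+T)$ and $d_T=\tr\{T(I+T)^{-1}\}$. The next lemma uses a standard operator concentration argument; compare \cite{FS}.

\medskip\noindent\textbf{Lemma 2.}
In the setting of Section 3, (C3) holds for some $\gamma>0$. Uniformly in $\theta$, we have $d_T=O(n^\rho)$, and $\E L-L_T$, $\E d-d_T$ and $\E\Lambda$ are $O(n^{2\rho-1})$. Moreover
\[
\E\sup_\theta\big(|L-L_T|+|d-d_T|\big)=o(n^\rho).
\]

\begin{proof}
By \eqref{spec}, $\Var\{\tau_a(x)-\tau_a(x')\}\le C|x-x'|^{\min(\nu,1)}$. Cut $\mathcal X$ into about $\sqrt n$ equal cubes. By the binomial tail bound, with probability $1-O(n^{-4})$ each cube contains at least $n^{1/4}$ points of each component. This gives (C3).

Also by \eqref{spec}, $\cH_\theta$ embeds in the Sobolev space of order $\nu+p/2$, uniformly in $\theta$. The Gagliardo--Nirenberg inequality on $\mathcal X$ gives $\|h\|_\infty\le C\|h\|_{L^2}^{1-\rho}\|h\|_{\cH}^\rho$. Since $\langle h,Th\rangle\ge cn\|h\|^2_{L^2}$, we get $\|h\|_\infty^2\le Cn^{\rho-1}\langle h,(I+T)h\rangle$. Hence the vectors $\chi_i=\mu_i^{1/2}(I+T)^{-1/2}k_i$ satisfy $\|\chi_i\|^2\le\varsigma:=Cn^{\rho-1}$. In particular $d_T=\sum\E\|\chi_i\|^2\le n\varsigma$.

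Let $\Xi=\sum_i(\chi_i\otimes\chi_i-\E\,\chi_i\otimes\chi_i)$. Its summands are independent and centred, with norm at most $\varsigma$. The sum of their variances has norm at most $\varsigma$ and trace at most $n\varsigma^2$. Under these conditions the matrix Bernstein inequality \cite[Theorem 7.7.1]{Tropp}, applied to finite-dimensional compressions, gives
\[
\Pr(\|\Xi\|>t)\le8(n\varsigma+1)\exp\Big\{-\frac{t^2}{2\varsigma(1+t/3)}\Big\},\qquad t\ge\sqrt\varsigma+\varsigma/3 .
\]
Take $t=\varsigma^{1/4}$. The failure probability is then smaller than any power of $n$. All the variables involved are polynomially bounded, so this event is negligible.

The operator $\hat T=\sum\mu_ik_i\otimes k_i$ has the same nonzero eigenvalues as $MK$, and
\[
I+\hat T=(I+T)^{1/2}(I+\Xi)(I+T)^{1/2}.
\]
When $\|\Xi\|\le\frac12$, we therefore have $\sigma_i^2=\langle k_i,(I+\hat T)^{-1}k_i\rangle\le C\varsigma$ and
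\begin{align*}
L-L_T&=\tr\,\Xi+O(\|\Xi\|_{HS}^2),\\
d-d_T&=\tr\{(I+T)^{-1}\Xi\}+O(\|\Xi\|_{HS}^2).
\end{align*}
Both traces are centred, and $\E\|\Xi\|_{HS}^2\le n\varsigma^2$. This proves the claims on expectations.

By Hoeffding's inequality, both traces are at most $\varsigma n^{3/4}$ in absolute value, except with probability $4e^{-\sqrt n/2}$. Also $\|\Xi\|_{HS}^2\le2n\varsigma\|\Xi\|=o(n^\rho)$ on the good event. Take a union bound over the net from the proof of Theorem 1. Moving to a net point changes $L$, $d$ and their expectations by $O(1)$, and hence changes $L_T$ and $d_T$ by $o(n^\rho)$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary 1]
We show that for every sequence $\theta_n\to\theta$ and every $t>0$,
\begin{equation}\label{szego}
n^{-\rho}\log\det(I+tT_{\theta_n})\to\frac{2c(\theta)}{1-\rho}\,t^\rho .
\end{equation}
The left side is concave in $t$, so the derivatives at $t=1$ converge too. By compactness of $\Theta$ and continuity of $c$, it follows that $n^{-\rho}(L_T-d_T)/2\to c(\theta)$ uniformly. Theorem 1 and Lemma 2 then give the corollary.

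The limit \eqref{szego} is a matrix-valued version of classical asymptotics \cite{Widom}, and we include the argument. Put $\zeta=2\nu+p$ and $\hbar=n^{-1/\zeta}$, so that $\hbar^{-p}=n^\rho$. Write $\psi^\hbar$ for the Fourier multiplier with symbol $\psi(\hbar\omega)$. Let $Q_n$ be the matrix whose limit defines $Q$, extended by zero outside $\mathcal X$. The nonzero eigenvalues of $T$ are those of
\[
Q_n^{1/2}\psi_n^\hbar Q_n^{1/2},\qquad \psi_n(\omega)=nS_{\theta_n}(\omega/\hbar).
\]
Split $\psi_n$ according to $|\omega|<\epsilon$, $\epsilon\le|\omega|\le1/\epsilon$ and $|\omega|>1/\epsilon$. The function $\log\det(I+\cdot)$ is monotone and subadditive on positive operators, so the outer parts can be bounded separately.

The high-frequency part has trace at most $C\epsilon^{2\nu}n^\rho$. For $\hbar\le\epsilon$, the symbol of the low-frequency part is at most $Cn^2\epsilon^\zeta(1+|\omega|)^{-2\zeta}$ in the original frequency. The Sobolev embedding of order $\zeta$ into $L^2(\mathcal X)$ has singular values $O(j^{-\zeta/p})$. So this part has eigenvalues at most $Cn^2\epsilon^\zeta j^{-2\zeta/p}$, and it contributes at most $C\epsilon^{p/2}n^\rho$.

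On the annulus, $\psi_n$ converges uniformly to $\psi_\infty(\omega)=|\omega|^{-\zeta}S^\infty_\theta(\omega/|\omega|)$. Also $Q_n\to Q$ uniformly. For bounded, compactly supported scalar functions $v(x)$ and $\psi(\omega)$, we have $\|v\psi^\hbar\|^2_{HS}=(2\pi\hbar)^{-p}\|v\|_2^2\|\psi\|_2^2$ and
\[
\|v\psi^\hbar-\psi^\hbar v\|_{HS}^2=\hbar^{-p}\int|\check\psi(y)|^2\,\|v-v(\cdot-\hbar y)\|_2^2\,dy=o(\hbar^{-p}).
\]
In a product $v_1\psi_1^\hbar\cdots v_l\psi_l^\hbar$, we may therefore reorder the factors after the first two at a cost of $o(\hbar^{-p})$ in the trace. Hence
\[
\hbar^p\,\tr(v_1\psi_1^\hbar\cdots v_l\psi_l^\hbar)\to(2\pi)^{-p}\int\prod_jv_j\,dx\int\prod_j\psi_j\,d\omega .
\]
Summing over matrix entries gives the limit of the trace of every power of the middle part.

The middle part has bounded norm and trace $O(\hbar^{-p})$. Approximate $\lambda^{-1}\log(1+t\lambda)$ uniformly by polynomials on its spectrum, and then let $\epsilon\to0$. The limit in \eqref{szego} is therefore
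\[
(2\pi)^{-p}\iint\log\big|I+tQ(x)^{1/2}\psi_\infty(\omega)Q(x)^{1/2}\big|\,d\omega\,dx .
\]
Polar coordinates and $\int_0^\infty\log(1+\lambda y^{-\zeta})y^{p-1}dy=\pi\lambda^\rho/(p\sin\pi\rho)$ give the stated value.
\end{proof}

\begin{proof}[Proof of Corollary 2]
Here $\rho<1/2$. Apply Theorem 2 conditionally on the covariates, and then Lemma 2. This gives $R_n=\E A_0+\frac12(L_T-d_T)+o(1)$. Moreover
\[
2A_0=\|\tau_0\|_{\cH}^2-\langle\tau_0,(I+\hat T)^{-1}\tau_0\rangle .
\]
The last inner product is bounded. When $\|\Xi\|\le\frac12$, it is at most $2\langle\tau_0,(I+T)^{-1}\tau_0\rangle$. This tends to zero by the spectral theorem, because $T\ge cnT_1$, where $T_1$ is the fixed injective operator with $\langle h,T_1h\rangle=\|h\|_{L^2}^2$.
\end{proof}

\end{document}
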